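# Identifiability by invariant prediction: elementary proofs and sharp conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why does a non-causal regression model lose its invariance under interventions? In a linear structural equation model, its residual must contain the noise of some predictor, and disturbing that noise changes a moment of the residual. We turn this observation into a short proof of the identifiability theorem of Peters, Bühlmann and Meinshausen, and of its companion for a single intervention. Neither Cramér's decomposition theorem nor a faithfulness theorem is needed. Two auxiliary claims in the original statement are false as printed. We give counterexamples and prove these claims under sharp conditions.

## 1 Introduction

Data from several environments can reveal causal structure that observational data leave open. Invariant causal prediction, due to Peters, Bühlmann and Meinshausen (2016; henceforth PBM), intersects all sets of predictors on which the regression of a target is the same in every environment. That paper has three theorems. Theorem 1 is a coverage guarantee, and its two-line proof leaves nothing to simplify. Theorem 2, which we take as the main theorem, gives conditions under which the intersection is exactly the set of direct causes. Theorem 3 reaches this conclusion from one intervention when the parameters are generic. We prove all three and keep their numbering.

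Later work has mostly varied the assumptions. Krueger et al. (2021) adapt the original argument for do-interventions to equality of risks. Rothenhäusler et al. (2019) and Wang et al. (2024) identify the causal coefficients from second moments under additive interventions. Gamella and Heinze-Deml (2020) and Mogensen et al. (2022) argue by $d$-separation, and the latter obtain a formula for the identified set. These graphical arguments are short, but they assume a form of faithfulness that involves the environment. PBM's Theorem 2 assumes no faithfulness, and in their Theorem 3 the whole difficulty is to exclude accidental invariances. We know of no simpler treatment of the full statements than the original one.

### 1.1 New contribution

We write a residual as $\sum_j c_j\varepsilon_j$, a combination of the noise variables, and show that invariance forces the *loadings* $c_j$ of the perturbed variables to vanish. The table shows what this replaces.

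| Result | Proof in PBM | Proof here |
|---|---|---|
| Theorem 2 (i), (ii) | Choice of a youngest node, then recursive substitution | One identity for both types of intervention |
| Theorem 2 (iii) | The same steps, then Cramér's theorem, then fourth moments | Second and fourth moments of the whole residual |
| Theorem 3 | Induction over descendants with a block inversion and a genericity argument at each step, an auxiliary model, and almost sure faithfulness | One polynomial, evaluated on a graph with at most two edges |

The gain in the first row is modest. The second row removes a theorem whose usual proof rests on the factorisation of entire functions. The third reduces PBM's longest proof to a few lines.

The ingredients are not ours. Solving a linear model for its noise variables is standard, and our condition on simultaneous shifts is the full-rank condition of Rothenhäusler et al. (2019, Theorem 2). The excess kurtosis of Gaussian scale mixtures is classical. PBM use it for a single summand, which they isolate by Cramér's theorem; our point is that no summand has to be isolated. Proving a generic statement by one evaluation of a polynomial is also classical (cf. Okamoto, 1973; Spirtes et al., 2000). The two graphs at which we evaluate correspond to the two terms in the formula of Mogensen et al. (2022, Proposition 4.1).

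Two claims of Theorem 2 (iii) cannot be proved as printed. One is its extension to a weaker null hypothesis. The other is its additive variant, for which PBM state no non-degeneracy condition. Remark 1 refutes both and shows that our replacements are sharp. Everything else is proved under PBM's assumptions or weaker ones.

### 1.2 Organization

Section 2 recalls the null hypotheses and the coverage guarantee. Section 3 contains the models, the identifiability results and the counterexamples, and Section 4 concludes. The identifiability results are proved in Appendix A.

## 2 Invariance hypotheses and coverage

In each environment $e\in\mathcal E$ there is a target $Y^e=X_1^e$ and a row vector of predictors $X^e=(X_2^e,\dots,X_{p+1}^e)$. A coefficient vector $\gamma=(\gamma_2,\dots,\gamma_{p+1})^t$ has residual
$$R^e=Y^e-X^e\gamma .$$
For $S\subseteq\{2,\dots,p+1\}$, PBM consider a null hypothesis and a weaker version of it.

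- $H_{0,S}$: for some $\gamma$ supported in $S$, the residual $R^e$ is independent of $X^e_S$ and has the same distribution for all $e$.
- $\tilde H_{0,S}$: among the pairs $(\mu,\gamma)$ with $\gamma$ supported in $S$, one pair minimises $E(Y^e-\mu-X^e\gamma)^2$ for all $e$, and the minimum does not depend on $e$.

The common intercept $\mu$ follows PBM's convention, although they suppress it in their notation. The identifiable causal predictors are
$$S(\mathcal E)=\bigcap_{S:\,H_{0,S}\text{ true}}S ,$$
and $\tilde S(\mathcal E)$ is defined in the same way from $\tilde H_{0,S}$.

Suppose that for each $S$ we have a test of $H_{0,S}$ and a confidence set $\hat C(S)$ for the coefficients. Let $\hat S$ be the intersection of the sets that are not rejected, and let $\hat\Gamma$ be the union of their confidence sets. For completeness we recall the coverage guarantee with PBM's argument.

**Theorem 1.** *Suppose that $H_{0,S^*}$ holds with coefficients $\gamma^*$ and is tested at level $\alpha$. Then $P[\hat S\subseteq S^*]\ge1-\alpha$. If also $P[\gamma^*\in\hat C(S^*)]\ge1-\alpha$, then $P[\gamma^*\in\hat\Gamma]\ge1-2\alpha$.*

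**Proof.** Unless $S^*$ is rejected, we have $\hat S\subseteq S^*$ and $\hat C(S^*)\subseteq\hat\Gamma$. This gives the first claim, and a union bound gives the second. $\square$

## 3 Identifiability in structural equation models

### 3.1 Linear Gaussian SEMs

One environment is observational, and we omit its superscript. In it, $Z=(X_1,\dots,X_{p+1})^t$ follows the structural equation model (SEM)
$$Z=BZ+\varepsilon,\qquad \varepsilon_j\sim\mathcal N(0,\sigma_j^2)\text{ independent},\quad\sigma_j^2>0. \tag{1}$$
The graph of $B=(\beta_{jk})$ has an edge $k\to j$ when $\beta_{jk}\ne0$, and it is acyclic. Hence $\det(I-B)=1$, and $Z=(I-B)^{-1}\varepsilon$ is centred Gaussian with a positive definite covariance matrix $\Sigma$.

We write $\mathbf{PA}(j)$ for the parents of node $j$. The first row of $B$ is $(0,\gamma^{*t})$, where the vector $\gamma^*$ of causal coefficients has support $\mathbf{PA}(Y)=\mathbf{PA}(1)$.

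### 3.2 Interventions

The other environments alter some equations in (1), but never the one for $Y$. The hypotheses concern only the distribution within each environment, so we may construct all environments from the same $\varepsilon$. Within an environment, the noise $\varepsilon$ and all factors, shifts and random matrices introduced below are jointly independent.

#### 3.2.1 Do-interventions

The equation for $X_j$ is replaced by $X_j^e=a$. We call the intervention *effective* if $a\neq EX_j$, that is, if $a\ne0$.

#### 3.2.2 Noise interventions

The noise $\varepsilon_j$ is replaced by $A\varepsilon_j$ or by $\varepsilon_j+C$. A scaling is *effective* if $1\ne EA^2<\infty$. A shift is *effective* if $EC\ne0$ or $0<\operatorname{Var}C<\infty$. These are PBM's conditions.

An environment may apply do- or noise interventions to several predictors. If it alters only one equation, we speak of a *single* intervention.

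#### 3.2.3 Simultaneous noise interventions

There is one interventional environment $e$. In the multiplicative variant, every $\varepsilon_j$ with $j\ge2$ becomes $A_j\varepsilon_j$, where $EA_j^2<\infty$. In the additive variant, every such $\varepsilon_j$ becomes $\varepsilon_j+C_j$.

If the coefficients are allowed to change, $B$ is also replaced by a possibly random matrix $B^e$. Each realisation of $B^e$ is acyclic and has the same first row as $B$.

### 3.3 Identifiability results

We begin with the easy inclusion, as in Proposition 1 of PBM.

**Proposition 1.** *In all these settings, $\mathbf{PA}(Y)$ satisfies both null hypotheses. Hence $S(\mathcal E)$ and $\tilde S(\mathcal E)$ are subsets of $\mathbf{PA}(Y)$.*

**Proof.** For $\gamma=\gamma^*$ we have $R^e=\varepsilon_1$ in every environment. By acyclicity, $X^e_{\mathbf{PA}(Y)}$ does not involve $\varepsilon_1$ and is therefore independent of it. Since $\varepsilon_1$ is centred, adding a function of $X^e_{\mathbf{PA}(Y)}$ cannot lower its second moment. So $(0,\gamma^*)$ is a common minimiser, with minimum $\sigma_1^2$. $\square$

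The main theorem provides the reverse inclusion.

**Theorem 2.** *In model (1), each of the following conditions implies $S(\mathcal E)=\mathbf{PA}(Y)$.*

- **(i)** *For every $j\ge2$, some environment is an effective single do-intervention on $X_j$.*
- **(ii)** *For every $j\ge2$, some environment is an effective single noise intervention on $X_j$.*
- **(iii)** *The intervention is a simultaneous noise intervention of one of two kinds.*
  - **(a)** *It is multiplicative and no $A_j^2$ is almost surely constant. The coefficients may change and may be random.*
  - **(b)** *It is additive, the coefficients are unchanged, and no non-trivial linear combination of the $C_j$ vanishes almost surely.*

*In cases (i), (ii) and (iii)(b), we also have $\tilde S(\mathcal E)=\mathbf{PA}(Y)$. The same holds in case (iii)(a) if the coefficients are unchanged and the numbers $EA_j^2-1$ are all positive or all negative.*

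PBM assume that each $A_j$ has a density, which implies the condition in (iii)(a). The condition on the independent shifts in (iii)(b) holds whenever none of them is constant.

**Remark 1.** The restrictions in (iii)(b) and in the last sentence of the theorem are absent from PBM's statement. The following examples show that they are needed. All noise variances equal one. In the first two examples, $X_j=\varepsilon_j$ for $j\geq2$ and $Y=\sum_{j\ge2}b_jX_j+\varepsilon_1$ with $b\ne0$, so $\mathbf{PA}(Y)\neq\emptyset$.

1. *The sign condition is sharp.* If it fails, we can choose $b\neq0$ with $\sum_jb_j^2(EA_j^2-1)=0$. Then $Y^e$ and $Y$ have the same mean and variance, so $\tilde S(\mathcal E)=\emptyset$. An instance with densities is $b=(1,1)^t$, with $A_2^2$ uniform on $[0,1]$ and $A_3^2$ uniform on $[1,2]$. PBM themselves note the obstruction $p=1$, $EA^2=1$, in connection with case (ii).

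2. *The condition on the shifts is sharp.* If $\sum_jb_jC_j=0$ almost surely, then $Y^e=Y$, so $S(\mathcal E)=\tilde S(\mathcal E)=\emptyset$.

3. *These two statements do not survive arbitrary changes of coefficients.* Let $X_2=\varepsilon_2$, $X_3=\sqrt3X_2+\varepsilon_3$ and $Y=X_3+\varepsilon_1$, so that $Y\sim\mathcal N(0,5)$. In environment $e$, replace $\sqrt3$ by $1$. With standard Gaussian shifts, $Y^e\sim\mathcal N(0,5)$ and $S(\mathcal E)=\emptyset$. With factors satisfying $EA_j^2=2$, the variable $Y^e$ has mean $0$ and variance $5$, so $\tilde S(\mathcal E)=\emptyset$.

For generic parameters, one well-placed intervention is enough.

**Theorem 3.** *Fix the graph in (1), and let $k$ be a parent of $Y$ that receives an edge from every other parent of $Y$. Suppose that some environment is an effective single do- or noise intervention on $X_k$. Then, for any noise variances and Lebesgue-almost all edge coefficients,*
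$$S(\mathcal E)=\tilde S(\mathcal E)=\mathbf{PA}(Y).$$
*In particular, this holds with probability one if the parameters are drawn from a joint density.*

PBM also ask that $k$ be a youngest parent of $Y$, which follows from acyclicity.

## 4 Discussion

The proof of Theorem 2 determines the whole vector $\gamma^*$ and uses only the first, second and fourth moments of the residual. Gaussianity enters only in case (iii)(a). The proof of that case also shows what the weaker null hypothesis lacks. If equality of the residuals' fourth moments is added to $\tilde H_{0,S}$, identifiability under simultaneous scalings holds without a sign condition, even with changing coefficients. It would be interesting to know whether this addition improves the power of the method in finite samples.

## References

H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41:405–414, 1936.

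J. L. Gamella and C. Heinze-Deml. Active invariant causal prediction: experiment selection through stability. *NeurIPS*, 2020. arXiv:2006.05690.

D. Krueger, E. Caballero, J.-H. Jacobsen, A. Zhang, J. Binas, D. Zhang, R. Le Priol and A. Courville. Out-of-distribution generalization via risk extrapolation. *ICML*, 2021. arXiv:2003.00688.

P. B. Mogensen, N. Thams and J. Peters. Invariant ancestry search. *ICML*, 2022. arXiv:2202.00913.

M. Okamoto. Distinctness of the eigenvalues of a quadratic form in a multivariate sample. *Annals of Statistics*, 1:763–765, 1973.

J. Peters, P. Bühlmann and N. Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. *Journal of the Royal Statistical Society, Series B*, 78:947–1012, 2016. Statements and numbering refer to arXiv:1501.01332.

D. Rothenhäusler, P. Bühlmann and N. Meinshausen. Causal Dantzig: fast inference in linear structural equation models with hidden variables under additive interventions. *Annals of Statistics*, 47:1688–1722, 2019.

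P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2nd edition, 2000.

Z. Wang, Y. Hu, P. Bühlmann and Z. Guo. Causal invariance learning via efficient optimization of a nonconvex objective. arXiv:2412.11850, 2024.

## A Proofs of Section 3.3

Let $S$ satisfy one of the two null hypotheses, with coefficient vector $\gamma$. By Proposition 1, it suffices to show that $S\supseteq\mathbf{PA}(Y)$. For Theorem 2 we do this by showing that $\gamma=\gamma^*$.

Under either hypothesis, $\gamma$ is the observational least-squares coefficient of $Y$ on $X_S$, and
$$ER^e=ER=0,\qquad\operatorname{Var}R^e=\operatorname{Var}R<\infty\qquad\text{for all }e. \tag{2}$$
Indeed, under $H_{0,S}$ the residual $R$ is uncorrelated with $X_S$ and has the same law as $R^e$. Under $\tilde H_{0,S}$, the common intercept is $ER^e$ and the common minimum is $\operatorname{Var}R^e$.

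Define the row vector of loadings by $c=(1,-\gamma^t)(I-B)^{-1}$. Then
$$R^e=c\,(I-B)Z^e,\qquad\text{and in particular}\qquad R=\sum_jc_j\varepsilon_j. \tag{3}$$

### A.1 Proof of Theorem 2 (i) and (ii)

**Proof.** Part (a) of the following lemma gives $c_j=0$ for all $j\ge2$, and part (b) then gives $\gamma=\gamma^*$. $\square$

**Lemma 1.**

- **(a)** *If (2) holds for an effective single intervention on $X_j$, then $c_j=0$.*
- **(b)** *If $c_j=0$ for all $j\ge2$, then $\gamma=\gamma^*$.*

**Proof.** (a) Only equation $j$ is altered, so $(I-B)Z^e$ agrees with $\varepsilon$ except in its $j$th entry, which we call $U$. With $W=\sum_{i\ne j}c_i\varepsilon_i$, identity (3) reads
$$R=W+c_j\varepsilon_j,\qquad R^e=W+c_jU .$$
A do-intervention leaves the parents of $X_j$ unchanged, so $U=a-\sum_i\beta_{ji}X_i$ and $EU=a\ne0$. For an effective noise intervention, $U$ is independent of $W$, and $EU\ne0$ or $\operatorname{Var}U\ne\sigma_j^2$. In each case, (2) forces $c_j=0$.

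(b) We have $(1,-\gamma^t)=c(I-B)=c_1(1,-\gamma^{*t})$, and the first entries give $c_1=1$. $\square$

### A.2 Proof of Theorem 2 (iii)

**Proof.** *Scalings under $H_{0,S}$.* Define $c$ with $B^e$ in place of $B$. Given $B^e$ and the factors, $R^e$ is centred Gaussian with variance
$$V=c_1^2\sigma_1^2+\sum_{j\ge2}c_j^2\sigma_j^2A_j^2 .$$
Unconditionally, $R^e$ has the law of $R$, which is $\mathcal N(0,v)$ for some $v$. Comparing second and fourth moments gives
$$EV=v,\qquad 3EV^2=3v^2 .$$
(The integrands are non-negative, so no moment assumption is needed.) Hence $V=v$ almost surely.

Since $B^e$ is independent of the factors, we can fix a realisation of $B^e$ for which $V=v$ still holds almost surely. The terms of $V$ are now independent, and they are bounded by $v$. Their variances sum to zero, so each term is constant. As no $A_j^2$ is constant, $c_j=0$ for all $j\ge2$. The fixed matrix has the same first row as $B$, so Lemma 1(b) applies to it and gives $\gamma=\gamma^*$.

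*Scalings under $\tilde H_{0,S}$.* Here the coefficients are unchanged, and (2) and (3) give
$$\sum_{j\ge2}c_j^2\sigma_j^2\,(EA_j^2-1)=0 .$$
By the sign condition, $c_j=0$ for all $j\ge2$, and Lemma 1(b) applies.

*Shifts under either hypothesis.* By (3), $R^e=R+D$, where $D=\sum_{j\ge2}c_jC_j$ is independent of $R$. By (2), $D$ has mean zero and variance zero, so it vanishes almost surely. Thus $c_j=0$ for all $j\ge2$, and Lemma 1(b) applies. $\square$

**Remark 2.** We have treated scalings and shifts as two separate models. One may also scale some noises and shift the others, keeping $B$ fixed and imposing the conditions of (iii)(a) and (iii)(b) on the respective nodes. For this hybrid, and only here, we use the theorem of Cramér (1936): if a sum of two independent random variables is Gaussian, then each is Gaussian or constant. Under $H_{0,S}$, it shows that the scaled part of $R^e$ is Gaussian or constant. The first argument above then makes its loadings vanish, and the argument for shifts deals with the others.

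### A.3 Proof of Theorem 3

**Proof.** Fix the noise variances and a set $S\not\supseteq\mathbf{PA}(Y)$. Let $c$ be the loadings of the observational least-squares residual
$$R=Y-X_S\,\Sigma_{SS}^{-1}\Sigma_{S1}.$$
By Lemma 1(a), $S$ can satisfy a null hypothesis only if $c_k=0$.

Let the edge coefficients range over all real numbers, including zero. Since $\det(I-B)=1$, the entries of $(I-B)^{-1}$ and of $\Sigma$ are polynomials in them. By the adjugate formula, so is
$$Q_S=\det(\Sigma_{SS})\,c_k .$$
The determinant is always positive (it equals one if $S=\emptyset$). To see that $Q_S$ is not the zero polynomial, we exhibit coefficients with $c_k\ne0$.

- If $k\notin S$, put weight one on $k\to Y$ and zero on all other edges. Then $Y=\varepsilon_k+\varepsilon_1$ is independent of $X_S$. Hence $R=Y$ and $c_k=1$.

- If $k\in S$, choose $j\in\mathbf{PA}(Y)\setminus S$. Put weight one on $j\to Y$ and $j\to k$, and zero on all other edges. Then $Y=\varepsilon_j+\varepsilon_1$ and $X_k=\varepsilon_j+\varepsilon_k$, and the other variables in $S$ are independent of this pair. Hence $R=Y-\lambda X_k$ with $\lambda=\sigma_j^2/(\sigma_j^2+\sigma_k^2)$, and $c_k=-\lambda\neq0$.

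A non-zero polynomial vanishes only on a Lebesgue null set, and there are finitely many sets $S$. So for almost all edge coefficients, every set that satisfies a null hypothesis contains $\mathbf{PA}(Y)$. The statement for a joint density of coefficients and variances follows by Fubini's theorem. $\square$
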